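# The Price of Re-learning an Abstraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression CFR replaces a fixed abstraction with a regression tree that is refit on every iteration. We study what this freedom costs in regret against an adversary. Suppose that at each time the average regrets lie within $\delta$, in the maximum norm, of some $k$-leaf regressor from a given family. Existing analyses bound the limiting average regret by order $\sqrt\delta$. We show that the best rate over all training rules, for the worst such family, is
$$\min\{(k\delta^2)^{1/3},\ \delta^{1/2}\}.$$
The upper bound holds up to a factor logarithmic in the number of actions, and changes only the values stored in the leaves. The lower bound holds up to a factor $\delta^{\beta}$, for any fixed $\beta>0$, once $\delta$ is small and $k$ exceeds a constant multiple of $\log(1/\delta)$. It uses at most $\delta^{-2}$ actions and trees that may split on any set of them.

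We also bring the cube-root upper bound to extensive-form games, and show that the dependence on $\delta$ is linear when the trees are prunings of one fixed hierarchy. Finally, we give a three-action example in which the usual least-squares tree suffers order $\sqrt\delta$, while every fixed abstraction suffers at most $2\delta$.

## Introduction

Large decision problems are commonly made tractable by abstraction. Situations or actions are grouped into buckets, and the learner treats the members of a bucket alike. When the buckets are fixed in advance, known guarantees degrade linearly with the discrepancy inside a bucket (Lanctot et al. 2012; Kroer and Sandholm 2018).

Waugh et al. (2015) proposed to learn the buckets during play. Their algorithm, regression CFR (RCFR), keeps all past regrets, fits a regressor to them, and applies regret-matching to the fitted values. With a regression tree, the leaves form an abstraction that is rebuilt on every iteration. No single abstraction needs to be accurate throughout. It is enough that at each time some abstraction is accurate.

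The guarantee, however, is weaker. An error of $\delta$ in the average regrets contributes order $\sqrt\delta$ to their bound. The square root remains in the sharper analysis of D'Orazio et al. (2020), whose tuned softmax rule gives order $\sqrt{\delta\log N}$ with $N$ actions. A root of the regression loss also appears in the analysis of Deep CFR (Brown et al. 2019). These arguments allow the error to point in the worst direction. In RCFR the error is produced by a training procedure that sees the true regrets, so one may hope that better training restores the linear rate.

In this paper, we show that better training recovers part of the loss and that, in the worst case, the rest is unavoidable. With $k=\delta^{-\alpha}$ leaves, $0<\alpha\le 1/2$, and polynomially many actions, the optimal limiting average regret is $\delta^{(2-\alpha)/3}$ up to logarithmic factors. To our knowledge, this is the first guarantee for freely refit trees that beats the square root, and the first lower bound that covers every way of training them. Our lower bounds concern regret against an adversary, which is the quantity bounded in Theorems 2 and 5 of Waugh et al. They are not lower bounds for self-play.

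## Regret Minimization with Learned Abstractions

We start with a single repeated decision. There is a set $A$ of $N\ge2$ **actions**. In round $t\le T$ the learner picks a distribution $x^t$ on $A$. The adversary sees it and picks rewards $u^t\in[-1,1]^A$. The **cumulative reward** and **cumulative regret** vectors are
$$U^t=\sum_{s\le t}u^s,\qquad R^t=\sum_{s\le t}r^s,\qquad\text{where } r^s=u^s-(x^s\cdot u^s)\mathbf 1 .$$
The **external regret** is $R^{\rm ext}=\max_aR^T(a)$.

An **abstraction** $\pi$ is a partition of $A$ into **cells**, such as the leaves of a tree or the output of a clustering algorithm. Let $P_\pi$ replace each entry of a vector by its cell's mean. The **error** $\operatorname{err}_\pi(R)$ is the maximum-norm distance from $R$ to the vectors that are constant on cells. Equivalently, it is half the largest range of $R$ within a cell.

**Definition 1.** *Let $\Pi$ be a family of abstractions. A learner is **confined to** $\Pi$ if each $x^t$ is constant on the cells of some $\pi\in\Pi$. The rewards are **$\delta$-approximable** by $\Pi$ if for every $t$ some $\pi\in\Pi$ has $\operatorname{err}_\pi(R^t)\le\delta t$.*

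Since $R^t$ and $U^t$ differ by a constant vector, approximability depends only on the rewards. Confinement is the only restriction on the learner, which may remember everything and use any loss, regularizer or link function. Regression regret-matching with least-squares leaves is the special case $x^{t+1}\propto(P_\pi R^t)_+$, with uniform play when this vector is zero.

For comparison, suppose $\pi$ never changes. Then $(P_\pi R^t)_+\cdot P_\pi r^{t+1}=(P_\pi R^t)_+\cdot r^{t+1}=0$. As in the usual analysis of regret-matching (Hart and Mas-Colell 2000), $\|(P_\pi R^t)_+\|_2^2$ grows by at most $4N$ per round. Hence
$$R^{\rm ext}\le2\sqrt{NT}+2\operatorname{err}_\pi(R^T).\tag{1}$$

When $\pi$ may change, the relevant rate is
$$\rho=\rho(k,\delta)=\min\{(k\delta^2)^{1/3},\ \delta^{1/2}\}.$$
Our learner subtracts a bounded offset from the regrets before forming exponential weights. Given $\lambda>0$, let $F(n)=\lambda n\ln(N/n)$ with $F(0)=0$. Writing $w(S)=\sum_{a\in S}w(a)$, the permitted offsets are
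$$\mathcal W=\{w\in\mathbb R^A:\ w(A)=0,\ \ w(S)\le F(|S|)\text{ for all }S\subseteq A\}.$$

**Algorithm 1** Exponential Weights with Fused Leaves

> **for** $t=0,\dots,T-1$ **do**
> &emsp; $\pi\leftarrow$ any abstraction in $\Pi$ with $\operatorname{err}_\pi(R^t)\le\delta t$
> &emsp; $w\leftarrow\arg\min_{w\in\mathcal W}\sum_a\exp\big((R^t(a)-w(a))/\lambda\big)$
> &emsp; $y\leftarrow$ the distribution proportional to $\exp((R^t-w)/\lambda)$
> &emsp; Play $x^{t+1}=P_\pi y$ and observe $u^{t+1}$
> **end for**

**Theorem 1.** *Let $\Pi$ be any family of abstractions with at most $k$ cells each, and let $0<\delta\le1$. If the rewards are $\delta$-approximable by $\Pi$, then Algorithm 1 with $\lambda=2\rho T+\sqrt{T/\ln N}$ is confined to $\Pi$ and satisfies*
$$R^{\rm ext}/T\le(4\ln N+2)\,\rho+3\sqrt{(\ln N)/T}.$$

All proofs are in the appendix.

The offset makes $y$ exactly constant on every cell that carries appreciable probability. Averaging therefore alters only light cells, and alters them only slightly. The resulting loss is second order in the error. Set functions such as $F$ are a known tool for producing ties between coordinates (Bach 2011).

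Our main result is that no confined learner can do much better.

**Theorem 2.** *For every $\beta>0$ there is a constant $C$ with the following property. If $\delta\le1/C$ and $k\ge C\ln(1/\delta)$, then there are $N\le\delta^{-2}$ actions and a family $\Pi$ of abstractions with at most $k$ cells such that, for all sufficiently large $T$ and every learner confined to $\Pi$, the adversary can choose $\delta$-approximable rewards with*
$$R^T(a)/T\ge\delta^{\beta}\rho(k,\delta)\quad\text{for at least a quarter of the actions }a.$$
*If $k\ge\delta^{-\alpha}$ for a fixed $\alpha>0$, the same holds with $(\ln(1/\delta))^{-C}$ in place of $\delta^\beta$, where $C$ depends only on $\alpha$.*

The family consists of all partitions into at most $\min\{k,\delta^{-1/2}\}$ cells. These are the trees of that size when every set of actions is available as a feature. The result does not depend on the learner having exactly $k$ leaves. If it may use any $K\ge k$ cells, with $kK\delta\le1$, the proof gives the same bound with $(k^2\delta^2/K)^{1/3}$ in place of $\rho$.

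To see where the cube root comes from, picture each action as a chip at position $U^t(a)$, and put $\epsilon=\delta T$. Chips of equal probability can be moved in opposite directions without paying the learner. We show that the adversary can split a pile across a distance $k\epsilon$ in roughly $k^2\epsilon$ rounds. Carrying a constant fraction of the chips $D$ times farther takes roughly $D^3$ such splits. Setting $T=k^2\epsilon D^3$ gives regret $k\epsilon D=(k\epsilon^2T)^{1/3}$.

The cubic count is known from chip-firing (Anderson et al. 1989) and from the maximum overhang problem (Paterson et al. 2009), whose spread functional we borrow. Chip games for online learning appear in Schapire (2001). The difficulty here is that the direct process occupies $D$ positions, whereas the adversary may keep only $k$ clusters. We use a recursion that clears intermediate positions as it goes, in the spirit of Bennett (1989).

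We next carry the upper bound to sequential decisions.

## Extensive-form Games

Consider one player in a finite game with perfect recall. Let $\mathcal I$ be that player's **information sets**, each with at most $N$ actions. There are $n\le N|\mathcal I|$ pairs $(I,a)$, called **sequences**.

If $u^t(I,a)$ is the counterfactual utility of $a$ at $I$, and $\sigma^t$ is the player's strategy, the **immediate counterfactual regret** is
$$r^t(I,a)=u^t(I,a)-\sum_{a'}\sigma^t(a'|I)\,u^t(I,a').$$
We assume $|r^t(I,a)|\le B$ and again write $R^t=\sum_{s\le t}r^s\in\mathbb R^n$. Zinkevich et al. (2008) proved that
$$R^{\rm ext}\le\sum_{I\in\mathcal I}\max_aR^T(I,a)_+.\tag{2}$$
In a two-player zero-sum game, the average strategies form an $\varepsilon$-Nash equilibrium, where $\varepsilon$ is the sum of the players' average external regrets.

## Fused Regression CFR

An abstraction is now a partition of the sequences. After iteration $t$, grow a tree by any method, for example exactly as Waugh et al. do. Let $\pi_t$ be its leaves. Define
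$$V_t=\sum_{C\in\pi_t}\operatorname{Var}_C(R^t),$$
where $\operatorname{Var}_C$ is the mean squared deviation from the mean on $C$.

RCFR stores in each leaf the mean of $R^t$. **Fused RCFR** instead stores the mean of
$$g^t=\arg\min_{g\ge0}\ \tfrac12\|R^t-g\|_2^2+\lambda_t\sum_{i<j}|g_i-g_j|,\qquad\lambda_t=\Big(\frac{B\sum_{s\le t}V_s}{n^2|\mathcal I|}\Big)^{1/3}.$$
It then plays $\sigma^{t+1}(\cdot|I)\propto(P_{\pi_t}g^t)(I,\cdot)$, and plays arbitrarily where this vector vanishes.

The penalty is that of the clustered lasso and of convex clustering (She 2010; Hocking et al. 2011). By symmetry $g^t$ is ordered like $R^t$, so it can be computed by a sort and an isotonic regression. As in RCFR, training uses the stored regrets, while the strategy is represented by the tree alone.

**Theorem 3.** *For any sequence of trees and any opponent, fused RCFR satisfies*
$$R^{\rm ext}\le|\mathcal I|\Big(B\sqrt{NT}+3\big(NB\textstyle\sum_{t<T}V_t\big)^{1/3}\Big).$$
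*In particular, if each tree has at most $k$ leaves and $\operatorname{err}_{\pi_t}(R^t)\le\delta t$ along the run, then*
$$R^{\rm ext}/T\le|\mathcal I|\big(B\sqrt{N/T}+3(NBk\delta^2)^{1/3}\big).$$

The algorithm does not need to know $k$, $\delta$ or $T$. Under the same hypothesis, the known error term for RCFR is of order $|\mathcal I|\sqrt{NB\delta}$ (D'Orazio et al. 2020). Theorem 3 improves on it when $\delta\ll NB/k^2$. We do not claim that its dependence on $N$ and $|\mathcal I|$ is optimal.

### Relationship to Abstraction

Inequality (1) and Theorem 2 describe two extremes, a single abstraction and all abstractions of a given size. In between, a designer may fix the possible splits in advance and let the learner decide which to use. A **hierarchy of depth $H$** is a collection of sets of sequences, any two of which are nested or disjoint, such that each sequence lies in at most $H$ of them.

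**Theorem 4.** *Fix a hierarchy of depth $H$ and a number $\epsilon>0$. Suppose that along the run every $\pi_t$ consists of sets of the hierarchy and $\operatorname{err}_{\pi_t}(R^t)\le\epsilon$. Run fused RCFR with the weight $\lambda_t$ on each pair $i,j$ replaced by $\sum_C2\epsilon/|C|$, summed over the sets of the hierarchy that contain both. Then*
$$R^{\rm ext}\le|\mathcal I|\big(B\sqrt{NT}+2H\epsilon\big).$$

Thus leaves may be split and merged arbitrarily often at a cost linear in the error. The polynomial price in Theorem 2 comes from regrouping that no shallow hierarchy anticipates.

That price is not tied to large action sets. Deal one of $N$ cards uniformly, and let the holder of card $a$ fold for $0$ or call for $u^t(a)$. A strategy with $k$ card buckets has at most $k$ distinct calling probabilities. The proof of Theorem 2 uses only that the weights are nonnegative and take few values. It therefore forces a quarter of the stated regret here as well, with approximability imposed on the cumulative rewards for calling.

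Other work refines an abstraction during play by letting it grow (Brown and Sandholm 2015), whereas we hold its size fixed. Work on branching and clustered experts (Gofer et al. 2013; Cohen and Mannor 2017) restricts the rewards but leaves the learner's weights unrestricted.

## A Three-Action Example

It remains to ask whether changing the leaf values is necessary, or whether least squares merely needs a better analysis. We test the regressor of Waugh et al. itself. It greedily takes the split that most reduces mean-squared error, stops when the reduction falls below a threshold, and predicts leaf averages.

Take three actions with the single feature $\varphi(a)=a$. The rewards are fixed in advance:
$$u^t=(-\delta,\ s_t,\ \delta),\qquad s_1=\tfrac12,\qquad s_t=(-1)^{t+1}\ \text{ for }t\ge2.$$

**Theorem 5.** *Let $0<\delta\le1/27$ and set the threshold to $\delta^2/3$. For all $t\ge1/\delta$ the tree has two leaves and error at most $\delta t$, yet regression regret-matching has*
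$$\liminf_{T\to\infty}R^{\rm ext}/T\ge\sqrt\delta/7.$$
*With any fixed abstraction, it has $\limsup_T R^{\rm ext}/T\le2\delta$.*

The middle action joins the better leaf just before it loses and the worse leaf just before it wins. So the square root is a property of least-squares trees themselves. For small $\delta$, regret is also non-monotone in the size of the tree: two leaves are worse than either one or three.

## Future Work

We have determined, up to lower-order factors, the worst-case cost of re-learning an abstraction when there are at least logarithmically many leaves and polynomially many actions. Three questions remain.

First, the rate for a constant number of leaves is open. Theorem 1 gives exponent $2/3$, but our recursion needs $k$ to grow.

Second, trees on a few numerical features are richer than one hierarchy and poorer than all partitions. We do not know which rate they admit.

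Third, an opponent in self-play is far more constrained than our adversary. Theorems 3 and 4 apply there, but better guarantees may be possible.

# Appendix

## Proof of Theorem 1

Let
$$\Psi(R)=\min_{w\in\mathcal W}\ \lambda\ln\sum_a e^{(R(a)-w(a))/\lambda}.$$
Let $w$ attain the minimum, and let $y$ be the corresponding distribution, as in Algorithm 1.

**Lemma 1.** *If $\pi$ has at most $k$ cells and $\operatorname{err}_\pi(R)\le\epsilon\le\lambda/2$, then*
$$\|y-P_\pi y\|_1\le\min\{2\epsilon/\lambda,\ 8k\epsilon^2/\lambda^2\}.$$

*Proof.* The gradient of the objective in $w$ is $-y$, so $w$ maximizes $y\cdot w$ over $\mathcal W$. We apply the greedy argument of Edmonds (1970). Every $w'\in\mathcal W$ satisfies
$$y\cdot w'=\int_0^\infty w'(\{y>s\})\,ds\le\int_0^\infty F(|\{y>s\}|)\,ds.$$
Equality is attained by giving the action with the $i$-th largest $y$ the offset $F(i)-F(i-1)$. This vector lies in $\mathcal W$ because $F$ is concave. Hence $w(S)=F(|S|)$ for every set $S=\{y>s\}$.

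Consider a cell $C$ on which $y$ is not constant, with extreme values $y_{\min}<y_{\max}$. Let $S=\{a\in A:y(a)>y_{\min}\}$ and $q=|S|$. Split $C$ into $C_1=C\cap S$ and $C_0=C\setminus S$, of sizes $c_1,c_0\ge1$. The constraints for $S\setminus C_1$ and $S\cup C_0$ give
$$w(C_1)\ge F(q)-F(q-c_1),\qquad w(C_0)\le F(q+c_0)-F(q).$$
Since $F''\le-\lambda/(q+c_0)$ on $(0,q+c_0]$,
$$\frac{w(C_1)}{c_1}-\frac{w(C_0)}{c_0}\ge\frac{\lambda|C|}{2(q+c_0)}.$$
The left side is at most $2\epsilon$, because $R-w$ is larger on $C_1$ than on $C_0$ while $R$ has range at most $2\epsilon$ on $C$. Also $(q+c_0)y_{\min}\le1$, because $y\ge y_{\min}$ on $S\cup C_0$. Therefore
$$|C|\,y_{\min}\le4\epsilon/\lambda.\tag{3}$$

Applying the same constraints to single actions $i\in C_1$ and $j\in C_0$ gives
$$w(i)\ge F(q)-F(q-1)\ge F(q+1)-F(q)\ge w(j).$$
So $y_{\max}/y_{\min}\le e^{2\epsilon/\lambda}\le1+4\epsilon/\lambda$. A mean absolute deviation is at most half the range, so $C$ contributes at most $(2\epsilon/\lambda)|C|y_{\min}$ to $\|y-P_\pi y\|_1$. Over all such cells, the numbers $|C|y_{\min}$ sum to at most $1$. By (3) they also sum to at most $4k\epsilon/\lambda$. $\square$

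Take $\epsilon=\delta T$. Since $\rho\ge\delta$, we have $\lambda\ge2\epsilon$. Keep $w$ fixed for one round and apply Hoeffding's lemma to $r^{t+1}$, whose range is at most $2$:
$$\Psi(R^{t+1})\le\Psi(R^t)+y\cdot r^{t+1}+\frac1{2\lambda}.$$
By Lemma 1 and $\lambda\ge2\rho T$,
$$y\cdot r^{t+1}=(y-P_\pi y)\cdot u^{t+1}\le\min\{\delta/\rho,\ 2k\delta^2/\rho^2\}\le2\rho .$$
Since $0\in\mathcal W$, we have $\Psi(0)\le\lambda\ln N$. Since every offset is at most $F(1)=\lambda\ln N$, we have $R^{\rm ext}\le\Psi(R^T)+\lambda\ln N$. Thus
$$R^{\rm ext}\le2\lambda\ln N+\frac T{2\lambda}+2\rho T,$$
and substituting $\lambda$ proves the theorem. $\square$

## Proof of Theorem 2

Assume that in each round the learner's weights are nonnegative and take at most $K$ distinct values. Action $a$ is a **chip** at position $U^t(a)$. A **class** is the set of chips having a given weight in the current round.

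The adversary uses two kinds of moves. In one, $u$ sums to zero on every class. In the other, $u\le0$. Neither gives the learner positive reward, and neither increases the sum of the positions.

A **toppling of width $v$** starts with a pile of chips at a common position $z$. Using these moves, and moving no other chip, it brings each chip of the pile to $z-v$ or $z+v$. Its **deficit** $d$ is the number sent down minus the number sent up. The sum of the positions falls by $dv$, so $d\ge0$.

Fix integers $m\ge2$ and $\omega\ge1$, and set
$$\gamma=\frac1{2\log_2m},\qquad\Lambda=34\lceil\log_2m\rceil,\qquad h(c)=(c/K)^\gamma.$$
Then $\gamma\le1/2$, $m^{2\gamma}=2$ and $\Lambda\ge17/\gamma$.

**Lemma 2.** *A pile of $c\ge K$ chips can be toppled with width $\omega$ in at most $7K\omega h(c)/\gamma$ rounds, with deficit at most $4K$. Its chips stay in $[z-\omega,z+\omega]$.*

*Proof.* Call a chip of the pile *active* if it is strictly inside this interval. While at least $2K$ chips are active, order the pile by position, breaking ties by index. In a class with $q$ active chips, move the top $\lfloor q/2\rfloor$ up by one and the bottom $\lfloor q/2\rfloor$ down by one.

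When fewer than $2K$ chips are active, lower them to $z-\omega$. This takes at most $2\omega$ rounds and reduces the sum of the positions by at most $4K\omega$. The earlier moves preserve the sum, so the deficit is at most $4K$.

To bound the time, divide the first stage into phases. A phase that starts with an active set $J$ of size $a$ ends when at most $a/2$ chips are active, or when the stage ends. The spread
$$G=\sum_{\{i,j\}\subseteq J}|U(i)-U(j)|$$
always lies in $[0,a^2\omega/2]$. Rank $J$ in the current order. Then $G=\sum_{i\in J}(2\operatorname{rank}(i)-a-1)U(i)$, and the same expression with the old ranks is a lower bound on $G$ after the move. So $G$ increases by at least $2\sum_{i\in J}\operatorname{rank}(i)u(i)$.

In a class with $q$ active chips, pair the rising and falling chips in order. Each pair differs in rank by at least $\lceil q/2\rceil$. The class therefore contributes at least $2\lfloor q/2\rfloor\lceil q/2\rceil\ge(q^2-1)/2$. With $a'\ge\max\{2K,a/2\}$ active chips in at most $K$ classes, Cauchy–Schwarz shows that the increase is at least
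$$\frac12\Big(\frac{a'^2}K-K\Big)\ge\frac{3a'^2}{8K}\ge\frac{3a^2}{32K}.$$
Hence a phase lasts at most $6K\omega$ rounds. There are at most $\log_2(c/K)\le h(c)/\gamma$ phases, and the final $2\omega$ rounds are at most $K\omega h(c)/\gamma$. $\square$

**Lemma 3.** *For $j\ge0$ let $\tau_j=K\omega m^{3j}\Lambda^{j+1}$ and $b_j=4Km^{2j}\Lambda^j$. A pile of $c\ge K$ chips can be toppled with width $\omega m^j$ in at most $\tau_jh(c)$ rounds, with deficit at most $b_jh(c)$. At every moment its positions are covered by one interval of length $2\omega$ and $j(2m+1)$ points.*

*Proof.* Lemma 2 gives $j=0$. For $j\ge1$, write $v=\omega m^{j-1}$, $\tau=\tau_{j-1}$ and $b=b_{j-1}$. Consider the sites $z+pv$ for integers $|p|\le m$, and call a site *interior* if $|p|<m$.

While some interior site holds at least $4mb\,h(c)$ of the pile's chips, apply the width-$v$ toppling to the fullest interior site. This threshold exceeds $K$, so the induction hypothesis applies. Afterwards, lower all chips on interior sites to $z-mv$ at unit speed.

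During a recursive call, the chips outside it occupy at most $2m+1$ points. During the final lowering, the whole pile does. This proves the covering claim.

Let $Q$ be the sum of $m^2-p^2$ over the pile's chips. Initially $Q=m^2c$. Suppose call $i$, for $i=0,1,\dots$, topples $c_i$ chips from site $p$ with deficit $d_i$. Then
$$0\le d_i\le b\,h(c_i)\le b\,h(c)\le\frac{c_i}{4m},$$
so $Q$ falls by $c_i-2pd_i\ge c_i/2$.

Each interior chip contributes between $1$ and $m^2$ to $Q$, and there are fewer than $2m$ interior sites. So $Q/(2m^3)\le c_i\le Q$ just before the call. It follows that each call multiplies $Q$ by at most $1-1/(4m^3)$, and that
$$c_i\le m^2c\,e^{-i/(4m^3)}.$$
In particular the process ends. Using $1/(1-e^{-x})\le1+1/x$,
$$\sum_ih(c_i)\le2h(c)\Big(1+\frac{4m^3}\gamma\Big)\le\frac{9m^3}\gamma h(c).$$
Since $v\le\tau$, the number of rounds is at most
$$\frac{9m^3}\gamma\tau h(c)+2mv\le\frac{10m^3}\gamma\tau h(c)\le\tau_jh(c).$$

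The calls reduce the sum of the positions by $v\sum_id_i\le9m^3b\,h(c)v/\gamma$. The final lowering moves at most $8m^2b\,h(c)$ chips by at most $2mv$ each. Dividing the total reduction by the width $mv$, the deficit is at most
$$\Big(\frac9\gamma+16\Big)m^2b\,h(c)\le\frac{17}\gamma m^2b\,h(c)\le b_jh(c).\qquad\square$$

**Lemma 4.** *Let $2\le k\le K$ and $D=(kK\delta)^{-1/3}$. Suppose the integers $m\ge2$ and $\ell\ge0$ satisfy $m^\ell\ge D$ and $\ell(2m+1)\le k/2$, and put $\Gamma=(2\Lambda)^{2\ell+2}$. There is $N\le Km^{4\ell}\Gamma$ such that, for all large $T$, the adversary can choose rewards that are $\delta$-approximable by the partitions with at most $k$ cells and give a quarter of the actions regret at least $T/(8Km^{2\ell}\Gamma)$.*

*Proof.* Let
$$Z=m^{2\ell}\Lambda^{\ell+1},\qquad N=KZ^2,\qquad\omega=\Big\lfloor\frac T{4Km^{3\ell}\Gamma}\Big\rfloor,$$
with $T$ large enough that $\omega\ge1$. The adversary plays $u=0$ for $\lceil T/2\rceil$ rounds, topples all $N$ chips with width $\omega m^\ell$, and then plays $u=0$ again.

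We have $h(N)=Z^{2\gamma}\le4^\ell\Lambda^{\ell+1}$. So the toppling takes at most $K\omega m^{3\ell}\Gamma\le T/4$ rounds and finishes in time. We also have $h(N)\le Z$, so its deficit is at most $4KZ^2/\Lambda\le N/2$. At least $N/4$ chips therefore finish at
$$\omega m^\ell\ge\frac T{8Km^{2\ell}\Gamma},$$
while the learner's total reward is at most zero.

It remains to check approximability. The error is zero until the toppling starts. From then on $t\ge T/2$. Since $m^{3\ell}\ge1/(kK\delta)$, we have $2\omega\le k\delta T/2$. So the interval in Lemma 3 can be cut into $\lceil k/2\rceil$ pieces of length at most $\delta T\le2\delta t$. The remaining positions need at most $\lfloor k/2\rfloor$ further cells. $\square$

We now choose $m$ and $\ell$. Suppose $kK\delta\le1$, so that $1\le D\le\delta^{-1/3}$. Since $1/(KD^2)=(k^2\delta^2/K)^{1/3}$ and $KD^4\le\delta^{-4/3}$, Lemma 4 gives average regret at least
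$$\frac{(k^2\delta^2/K)^{1/3}}{8\,\Gamma\,(m^\ell/D)^2},\qquad\text{with}\quad N\le\delta^{-4/3}\,\Gamma\,(m^\ell/D)^4.\tag{4}$$

For the first claim, assume without loss of generality that $\beta\le1$. Fix $m$ so large that $\ln(2\Lambda)/\ln m\le3\beta/4$, and take $\ell=\lceil\log_mD\rceil$. Then $m^\ell/D\le m$ and $\Gamma\le(2\Lambda)^4\delta^{-\beta/2}$. For small $\delta$, the denominator in (4) is at most $\delta^{-\beta}/2$ and $N\le\delta^{-2}$. The condition $\ell(2m+1)\le k/2$ holds when $k\ge C\ln(1/\delta)$.

For the second claim, assume without loss of generality that $\alpha\le1/3$. Take $\ell=\lceil1/\alpha\rceil$ and $m=\max\{2,\lceil D^{1/\ell}\rceil\}$. Then $m\le2\delta^{-\alpha/3}$, so $\ell(2m+1)\le k/2$ for small $\delta$. Moreover $m^\ell/D\le2^\ell$ and $\Gamma=O((\ln(1/\delta))^{2\ell+2})$. So the denominator in (4) is polylogarithmic, and again $N\le\delta^{-2}$.

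Finally, take $K=k$. This proves the theorem when $k\le\delta^{-1/2}$. For larger $k$, apply the result with $\lfloor\delta^{-1/2}\rfloor$ in place of $k$. For small $\delta$ this number still meets the required lower bounds on $k$, and the replacement changes $\rho$ by less than a factor of two. $\square$

## Proofs of Theorems 3 and 4

For symmetric weights $\lambda_{ij}\ge0$, let $\Omega(g)=\sum_{i<j}\lambda_{ij}|g_i-g_j|$ and
$$\Phi(R)=\max_{g\ge0}\ g\cdot R-\tfrac12\|g\|_2^2-\Omega(g).$$
The maximizer $g=g(R)$ is the vector used by fused RCFR. It satisfies
$$\Phi(R+r)\le\Phi(R)+g\cdot r+\tfrac12\|r\|_2^2,\qquad\Phi(R)=\tfrac12\|g\|_2^2,\qquad R_i\le g_i+\sum_{j\ne i}\lambda_{ij}.$$
The first holds because $\Phi$ is the conjugate of a $1$-strongly convex function. The second holds because rescaling $g$ cannot improve the objective. The third holds because increasing $g_i$ cannot improve it.

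Combining the last two with (2) and Cauchy–Schwarz gives
$$R^{\rm ext}\le\sqrt{2|\mathcal I|\,\Phi(R^T)}+|\mathcal I|\max_i\sum_{j\ne i}\lambda_{ij}.\tag{5}$$
The strategy is proportional to $P_{\pi_t}g^t$ at each information set where that vector is nonzero, so $P_{\pi_t}g^t\cdot r^{t+1}=0$. Hence, with the weights in force at time $t$,
$$2\Phi(R^{t+1})\le2\Phi(R^t)+2B\|g^t-P_{\pi_t}g^t\|_1+nB^2.\tag{6}$$

**Lemma 5.** *Let $C$ be a set of sequences such that $\lambda_{ij}\ge\kappa$ for distinct $i,j\in C$, and such that for each $l\notin C$ the weight $\lambda_{il}$ is the same for all $i\in C$. On $C$, let $\xi$ be $g$ minus its mean, and let $\eta$ be $R$ minus any constant. Then*
$$\tfrac12\kappa|C|\,\|\xi\|_1\le\eta\cdot\xi-\|\xi\|_2^2.$$

*Proof.* Extend $\xi$ by zero outside $C$. The vector $g-\xi$ is nonnegative, so the optimality of $g$ gives
$$\Omega(g)-\Omega(g-\xi)\le(R-g)\cdot\xi=\eta\cdot\xi-\|\xi\|_2^2,$$
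where the equality uses that $\xi$ sums to zero. By Jensen's inequality, averaging on $C$ does not increase the total penalty between $C$ and any $l\notin C$. It removes the penalty inside $C$. So the left side is at least
$$\kappa\sum_{\{i,j\}\subseteq C}|g_i-g_j|\ge\tfrac12\kappa|C|\,\|\xi\|_1.\qquad\square$$

*Proof of Theorem 3.* Apply Lemma 5 to each leaf, with $\kappa=\lambda_t$ and $\eta$ centered at its mean. The right side is at most $\|\eta\|_2^2/4=|C|\operatorname{Var}_C(R^t)/4$. Summing over leaves,
$$\|g^t-P_{\pi_t}g^t\|_1\le\frac{V_t}{2\lambda_t}.$$
If $\lambda_t=0$, then $V_t=0$ and $g^t=(R^t)_+$ is constant on leaves, so this term is zero. Otherwise,
$$\frac{BV_t}{\lambda_t}=n^2|\mathcal I|\,\frac{\lambda_t^3-\lambda_{t-1}^3}{\lambda_t}\le\tfrac32n^2|\mathcal I|(\lambda_t^2-\lambda_{t-1}^2).$$
Increasing the weights can only decrease $\Phi$. Summing (6) therefore gives, with the final weight $\lambda=\lambda_{T-1}$,
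$$2\Phi(R^T)\le nB^2T+\tfrac32n^2|\mathcal I|\lambda^2.$$
By (5), $R^{\rm ext}\le B\sqrt{n|\mathcal I|T}+3n|\mathcal I|\lambda$. Substituting $\lambda$ and using $n\le N|\mathcal I|$ proves the first bound. The second follows from $V_t\le k\delta^2t^2$. $\square$

*Proof of Theorem 4.* Let $C$ be a leaf. A set of the hierarchy that meets both $C$ and its complement contains $C$. So Lemma 5 applies with $\kappa=2\epsilon/|C|$. Centering $\eta$ at its midrange gives
$$\epsilon\|\xi\|_1\le\epsilon\|\xi\|_1-\|\xi\|_2^2,$$
so $\xi=0$. Thus $g^t=P_{\pi_t}g^t$, and (6) gives $2\Phi(R^T)\le nB^2T$. Finally $\sum_{j\ne i}\lambda_{ij}\le2H\epsilon$, and (5) completes the proof. $\square$

## Proof of Theorem 5

We have $U^t=(-\delta t,\pm\frac12,\delta t)$, with the plus sign at odd $t$. The claim about fixed abstractions follows from (1).

Let $t\ge1/\delta$ and $z=1/(2t)$. The two possible root splits reduce the mean-squared error by $(3\delta+z)^2/18$ and $(3\delta-z)^2/18$. The larger reduction exceeds the threshold and keeps action 2 with its nearer neighbor. A further split would reduce the error by $(\delta-z)^2/6$, or by $(\delta-z)^2/4$ if error is averaged within the node. Both are below the threshold. So the leaves are $\{1\},\{2,3\}$ at odd $t$ and $\{1,2\},\{3\}$ at even $t$, and the error is at most $\delta t$.

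Let $y_t=R^t(3)$ and $q_t=x^{t+1}(2)$. Then
$$y_{t+1}-y_t=\delta\big(1+x^{t+1}(1)-x^{t+1}(3)\big)-q_ts_{t+1},$$
and the first term is nonnegative.

Fix an even $t\ge1/\delta$. At time $t+1$ action 2 is tied for the largest estimate, so $q_{t+1}\ge1/3$. If $y_t\le0$, then all estimates at time $t$ are nonpositive, play is uniform, and $y_{t+2}\ge y_t+\delta$.

If $y_t>0$, the cumulative estimates at time $t$ are $(v,v,y_t)$, where $v=y_t-\frac32\delta t-\frac14$. Therefore
$$y_{t+2}-y_t\ge\frac13-q_t=\frac{y_t-v_+}{3(y_t+2v_+)}\ge\min\Big\{\frac19,\ \frac{\delta t}{6y_t}\Big\}.$$

So along even times $t\ge1/\delta$, $y_t$ increases and is eventually positive. For large even $T$, summing over even $t\in[T/2,T)$ gives
$$y_T\ge\Big(\frac T4-1\Big)\min\Big\{\frac19,\ \frac{\delta T}{12y_T}\Big\}.$$
Consecutive values of $y_t$ differ by at most $2$, so odd $T$ have the same limit inferior. Since $\delta\le1/27$,
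$$\liminf_{T\to\infty}\frac{y_T}T\ge\min\Big\{\frac1{36},\ \sqrt{\frac\delta{48}}\Big\}\ge\frac{\sqrt\delta}7.\qquad\square$$
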